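\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remrk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\U}{\hat{\mathcal{U}}}
\newcommand{\SINR}{\mathrm{SINR}}
\newcommand{\ltot}{\lambda_{tot}}
\newcommand{\ILB}{I^{LB}_{\mathrm{prop}}}

\begin{document}

\title{A Short Drift Proof of the Logarithmic Decay Rate of Queue-Aware
Multi-user MIMO Systems with Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-user multi-input-multi-output (MU-MIMO) downlink, the queue
lengths can decide both which users report their channels and which users
are served. Chen and Lau proposed a two-timescale algorithm of this kind.
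Using sample path large deviations and several approximations, they derived
a lower bound $(1-\epsilon)\log K+\mathcal{O}(1)$ on the tail decay rate of
the longest of the $K$ queues. This paper gives a short, self-contained
proof of that bound. The setting is Poisson arrivals, i.i.d.\ Rayleigh
fading and all sufficiently large $K$, with the total arrival rate and the
other parameters fixed. The original derivation also takes $K$ large, and we
show that the bound can fail otherwise. The proof is a one-step drift
estimate that needs nothing deeper than Jensen's inequality and dominated
convergence. In the same setting it removes the loss $\epsilon$ and,
together with a standard converse, determines the decay rate up to an
additive $o(1)$.
\end{abstract}

\section{Introduction}

MU-MIMO allows a base station (BS) with $M$ antennas to serve several of its
$K$ users at once. It is shown in \cite{SH} that random beamforming attains
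a sum rate of order $M\log\log K$ from a small amount of channel state
information (CSI) per user. When the traffic is bursty, delay also matters,
and the scheduler should use the queue state information (QSI). For
instance, the max-weight rule of \cite{TE} maximizes the queue-weighted sum
rate. In \cite{YSED}, the authors compared queue-based and greedy scheduling
under an overflow constraint as the number of users grows.

In \cite{CL}, Chen and Lau combined random beamforming with a queue-aware
filter on the feedback. Their main result \cite[Theorem 5]{CL} bounds the
large deviation decay rate of the longest queue from below by
$(1-\epsilon)\log K$ plus a constant. The derivation assumes that a limiting
logarithmic moment generating function (LMF) exists for the service of the
longest queue, and applies the G\"artner--Ellis and Freidlin--Wentzell
theories. It then replaces the service by a Poisson process, estimates the
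rate of that process by extreme value theory, and bounds the amount of
feedback by a Lambert function. We know of no other derivation of the bound.

There are two established approaches to such tail estimates. In
\cite{VL10,VL13}, the authors combined sample path large deviations with
Lyapunov functions, and in \cite{GCS}, the authors obtained optimal
exponents under partial CSI. These exponents are solutions of optimization
problems. On the other hand, the exponential drift method of \cite{Hajek} is
elementary. It underlies the heavy traffic bounds of \cite{ES}, and
exponential Lyapunov functions give sharp tails for load balancing in
\cite{JHM}. The closest work in method is \cite{STZ}, where the drift of the
Euclidean norm gives an explicit tail bound for max-weight scheduling.
However, that exponent tends to zero when the number of queues grows at a
fixed total arrival rate. To obtain one that grows as $\log K$, two
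difficulties must be handled.
\begin{itemize}
\item \textbf{Challenges in the Arrival Estimate}: At an exponent of order
$\log K$, the mean drift is not informative. A burst into one queue must be
separated from the ordinary load on all the queues.
\item \textbf{Challenges in the Service Estimate}: The total load may exceed
the capacity of a single user, so multi-user diversity is needed. Yet the
filter may let only one user feed back.
\end{itemize}

In this paper, we apply the method of \cite{Hajek} to the norm used in
\cite{STZ}, and resolve each difficulty by one inequality. The arrival LMF
is at most the sum of two terms, proportional to the longest queue and to
the average queue. The service dominates both terms, because either the
longest queue is far above the average, or many users with long queues feed
back. This proves the bound of \cite{CL} for Poisson arrivals, i.i.d.\
fading and all large $K$, with the other parameters fixed. We use no large
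deviation principle, no approximation of the service and no lemma of
\cite{CL}.

Section \ref{sec:model} recalls the model and the algorithm. Section
\ref{sec:drift} states three lemmas, and Section \ref{sec:ld} deduces the
decay rate. Section \ref{sec:concl} concludes. The whole proof of the main
theorem consists of Section \ref{sec:drift} and Appendices
\ref{app:arr}--\ref{app:main}. The later appendices concern only the
converse and two extensions.

\section{System Model}\label{sec:model}

\subsection{MU-MIMO Channel Model}

We use the model of \cite[Section IV-C]{CL}. The BS has $M$ antennas and
power $P>0$, and each of the $K$ users has $N$ antennas.

\begin{asm}[Channel model]\label{asm:ch}
The matrices $H_k(t)\in\mathbb{C}^{N\times M}$ have i.i.d.\
$\mathcal{CN}(0,1)$ entries and are independent over users $k$ and time
slots $t$.
\end{asm}

In each slot the BS draws orthonormal beams $\phi_1,\dots,\phi_M$
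independently of everything else. With $H_k^{(n)}$ the $n$-th row of $H_k$,
beam $i$ reaches antenna $n$ of user $k$ with
\[
\SINR_{k,n}^{i}=\frac{|H_k^{(n)}\phi_i|^2}
{\sum_{j\ne i}|H_k^{(n)}\phi_j|^2+1/P}.
\]
By unitary invariance, the gains $|H_k^{(n)}\phi_i|^2$ are i.i.d.\ unit
exponential variables. Hence each SINR has the distribution function
$F(x)=1-e^{-x/P}(1+x)^{1-M}$, $x\ge0$.

Each antenna reports only its strongest beam. Let $\gamma_k^i$ be the
largest SINR that user $k$ would report for beam $i$, or $0$ if there is
none. The vectors $(\gamma_k^1,\dots,\gamma_k^M)$ are i.i.d.\ over users and
slots.

\subsection{Data Source and Queue Model}

\begin{asm}[Source model]\label{asm:src}
The packet arrivals $A_k(t)$ are i.i.d.\ Poisson variables with mean
$\lambda=\ltot/K>0$, independent of the channels. Every packet has length
$L$.
\end{asm}

If $D_k(t)$ is the service offered to user $k$, measured in packets, then
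\[
Q_k(t+1)=[Q_k(t)-D_k(t)]^{+}+A_k(t).
\]
The initial state is arbitrary and independent of the arrivals and channels.
The overflow probability at level $B$ is
\[
p(B)\triangleq\limsup_{t\to\infty}\Pr\big(\max\nolimits_k Q_k(t)>B\big).
\]
For a system in steady state, this is the stationary overflow probability.

\subsection{Two-timescale User Scheduling}

Let $R(S)$ be $M$ times the mean of $\log(1+x)$ under the distribution
$F^{NS}$, that is,
\begin{equation}\label{eq:R}
R(S)=M\int_0^\infty\frac{1-F(x)^{NS}}{1+x}\,dx.
\end{equation}
This is $S\hat\eta(S)$ in the notation of \cite{CL}. By monotone
convergence, $R(S)$ increases to infinity with $S$. For a queue vector
$\bq$, let $\bar q_S$ be the average of its $S$ largest entries. Given a
feedback price $V>0$, the algorithm has two stages.\footnote{Ties are broken
by any fixed rule. Logarithms are natural. Another base for the data rate
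only rescales $L$ and $V$.}
\begin{itemize}
\item Stage I: \emph{Feedback filtering}. Every $T$ slots, the BS observes
$\bq=\bQ(t)$ and chooses $S^*\in\{1,\dots,K\}$ to maximize
\[
\U(S)=R(S)\bar q_S-VS.
\]
The users with the $S^*$ longest queues form the feedback set.
\item Stage II: \emph{Queue-weighted scheduling}. In every slot, beam $i$
goes to the user in the feedback set with the largest
$Q_k(t)\log(1+\gamma_k^i)$. It contributes $L^{-1}\log(1+\gamma_k^i)$ to
$D_k(t)$.
\end{itemize}

As in \cite[Theorem 5]{CL}, we take $T=1$, except in Section \ref{sub:ext}.
Assumptions \ref{asm:ch} and \ref{asm:src} hold throughout. The parameters
$M,N,P,L,V$ and $\ltot$ do not vary with $K$.

\section{Drift Analysis of the Queue-Aware Algorithm}\label{sec:drift}

In this section, we study the change of $e^{\theta\|\bQ\|}$ over one slot,
where $\|\cdot\|$ is the Euclidean norm. Condition on
$\bQ(t)=\bq\ne\mathbf{0}$. The arrival vector $\bA$ and the service vector
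$\bD$ of this slot are then independent. Since the users are exchangeable,
we may label them so that $q_1\ge\dots\ge q_K$. Put $\bu=\bq/\|\bq\|$ and
$\bar u=\frac1K\sum_k u_k$. As $\|\bu\|=1$,
\begin{equation}\label{eq:u}
\bar u\le K^{-1/2}\le u_1\le1.
\end{equation}

\subsection{The Arrival Estimate}

The first lemma separates the ordinary load from a burst.

\begin{lem}[LMF of the arrivals]\label{lem:arr}
For every $\theta>0$,
\[
\log\E e^{\theta\bu\cdot\bA}\le
7\ltot\,\theta\bar u+\lambda(e^\theta-1)\,u_1 .
\]
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:arr}.
\end{IEEEproof}

\subsection{The Service Estimate}

Define the best sum rate of $m$ users and its Laplace exponent by
\[
Y_m=\frac1L\sum_{i=1}^M\max_{k\le m}\log(1+\gamma_k^i),\quad
\psi_m(\theta)=-\log\E e^{-\theta Y_m}.
\]
The function $\psi_m$ is increasing and does not depend on $K$. Jensen's
inequality gives
\begin{equation}\label{eq:jensen}
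\psi_m(s\theta)\ge s\,\psi_m(\theta),\qquad 0\le s\le1.
\end{equation}
The largest SINR of user $k$ is one of the $\gamma_k^i$, so
$LY_m\ge\log(1+\max_{k\le m}\SINR_{k,1}^1)$. These SINRs are i.i.d.,
positive and unbounded. Hence $Y_1>0$ almost surely and $Y_m\to\infty$ in
probability, which gives
\begin{equation}\label{eq:lim}
\lim_{\theta\to\infty}\psi_1(\theta)=\infty,\qquad
\lim_{m\to\infty}\psi_m(1/2)=\infty.
\end{equation}

\begin{lem}[LMF of the service]\label{lem:ser}
For every $G>0$ there is a $K_0$ such that, if $K\ge K_0$, $q_1\ge VK$ and
$0<\theta\le\sqrt K$, then
\[
\Psi\triangleq-\log\E e^{-\theta\bu\cdot\bD}\ge
\max\big\{G\,\theta\bar u,\ \psi_1(\theta)\,u_1\big\}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:ser}.
\end{IEEEproof}

\begin{remrk}[Interpretation of the two estimates]
The same quantities $\theta\bar u$ and $u_1$ appear in both lemmas. At
$\theta=\log K+c$ with $c$ fixed, their coefficients stay bounded for the
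arrivals and become arbitrarily large for the service. This is the reason
for the $\log K$ decay rate.
\end{remrk}

\subsection{From the Drift to the Overflow Probability}

For large $\bq$, the quantity $\bu\cdot(\bA-\bD)$ bounds the increment of
the norm up to a small error. The next lemma is the argument of \cite{Hajek}
with the linearization of the norm used in \cite{STZ,ES}. We prove it in
full.

\begin{lem}[Drift and overflow]\label{lem:drift}
Fix $K$ and $\theta>0$. Suppose that
$\E e^{\theta\bu\cdot(\bA-\bD)}\le\beta$ for some $\beta<1$ and all $\bq$
outside a bounded set. Then there is a $b<\infty$ such that
$p(B)\le be^{-\theta B}$ for all $B$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:drift}.
\end{IEEEproof}

\section{Large Deviation Delay Analysis for the Longest Queue}\label{sec:ld}

\subsection{The Decay Rate and the Bound of Chen and Lau}

Let $\underline I$ and $\overline I$ be the lower and upper limits of
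$-\frac1B\log p(B)$ as $B\to\infty$. The decay rate $I^*_{\mathrm{prop}}$ of
\cite{CL} is their common value. We neither assume nor prove that they
coincide for a given $K$. The conclusion of \cite[Theorem 5]{CL} is
$I^*_{\mathrm{prop}}\ge\ILB$, where
\begin{equation}\label{eq:LB}
\ILB=(1-\epsilon)\log K+\log\frac{M}{\ltot L}+\epsilon\log r_0+C.
\end{equation}
Here $\epsilon\in(0,1)$ is a small constant,
$r_0=\int_0^1\log(1+x)\,dF(x)$, and
\[
C=\int_\epsilon^1\big\{\log[N\log(Pw(x))]-w(x)\big\}\,dx,
\]
where $w(x)\ge0$ solves $we^w=MNx/V$.\footnote{In \cite[Appendix H]{CL} the
integral for $r_0$ runs over $(0,\infty)$. Our arguments cover both
versions.}

\begin{remrk}[Hypotheses of the original statement]\label{rem:hyp}
The derivation in \cite[Appendix H]{CL} uses limits as $K\to\infty$ and
takes $K\ge K_0$, although the printed theorem does not mention this. We
state the restriction explicitly, and Remark \ref{rem:needed} shows that it
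cannot be dropped. The printed theorem also assumes
$\lambda<\inf_{x\in[0,1]}\mu_p(x)$, where
\[
\mu_p(x)=\frac{M\log(P\log(N\hat S))}{L\hat S},\quad
\hat S=\min\Big\{\frac{e^{w(x)}}{N},K\Big\}.
\]
Since $\mu_p(x)\to-\infty$ as $x\downarrow0$, this can only be meant for $x$
away from $0$. We need no form of this assumption.
\end{remrk}

\subsection{Rate Function under $T=1$}

The three lemmas give the main result.

\begin{thm}[Decay rate for the queue-aware algorithm]\label{thm:main}
Let Assumptions \ref{asm:ch} and \ref{asm:src} hold, and fix $M,N,P,L,V$ and
$\ltot$.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,\frac12)$ there is a $K_0$ such that, if
$K\ge K_0$, $0<\theta\le\sqrt K$ and
\begin{equation}\label{eq:crit}
\lambda(e^\theta-1)\le(1-2\delta)\psi_1(\theta),
\end{equation}
then $\underline I\ge\theta$.
\item[(b)] We have $\underline I-\log K\to\infty$ as $K\to\infty$. In
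particular, for all sufficiently large $K$,
\[
\underline I\ge\ILB
\]
simultaneously for all $\epsilon\in(0,1)$ for which $C$ is defined.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

The threshold $K_0$ is specified in \eqref{eq:K0}. It can be extremely
large, because $R(K)$ grows very slowly. The theorem therefore gives no
guarantee at moderate values of $K$, such as those simulated in \cite{CL}.

\subsection{Tightness of the Rate Function}

A converse follows by looking at one queue. From here on, user $1$ is a
fixed user.

\begin{lem}[Single queue converse]\label{lem:conv}
Under any scheduler, suppose that $D_1(t)\le Z(t)$, where the $Z(t)\ge0$ are
i.i.d.\ and independent of the arrivals. If $\theta>0$ and
$\lambda(e^\theta-1)\ge-\log\E e^{-\theta Z}$, then $\overline I\le\theta$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:conv}.
\end{IEEEproof}

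Taking $Z=Y_1$ amounts to giving user $1$ the whole BS. The resulting
condition is the reverse of \eqref{eq:crit}, up to the factor $1-2\delta$.

\begin{thm}[Asymptotic decay rate]\label{thm:sharp}
In the setting of Theorem \ref{thm:main}, both $\underline I$ and
$\overline I$ equal
\[
\log\frac{MNK\log\log K}{\ltot}+o(1)\qquad\text{as }K\to\infty.
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:conv}.
\end{IEEEproof}

These results have two consequences at a fixed total load.
\begin{itemize}
\item \emph{Cost of the feedback filtering:} The bound $D_1\le Y_1$ holds
for every assignment of the beams at the reported rates. So even with
reports from all users, no scheduler improves the decay rate by more than
$o(1)$ as $K\to\infty$.
\item \emph{Gain from the QSI:} Suppose that each beam goes to the user with
the largest $\gamma_k^i$. Then $Z=D_1$ is i.i.d.\ over the slots, and
$\Pr(Z>0)\le M/K$ by symmetry. For $K\ge2M$ this gives
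$-\log\E e^{-\theta Z}\le-\log(1-M/K)\le2M/K$. By Lemma \ref{lem:conv}, this
CSI-only rule has $\overline I\le\log(1+2M/\ltot)$, which is bounded in $K$.
\end{itemize}

\begin{remrk}[Large $K$ is necessary]\label{rem:needed}
Fix $K$, $\epsilon$ and all parameters but $L$, with $\mu_p>0$ on
$[\epsilon,1]$, and let $L\to0$. Then $\lambda<\inf_{[\epsilon,1]}\mu_p$
eventually holds, and $\ILB=\log(1/L)+\mathcal{O}(1)$. However,
$\psi_1(\theta)\le MN\log(1+\theta P/L)$ by \eqref{eq:laplace} below. For
small $L$, Lemma \ref{lem:conv} therefore applies with $Z=Y_1$ and
$\theta=2\log\log(1/L)$, and gives $\overline I<\ILB$.
\end{remrk}

\subsection{Rate Function for $T>1$ and for the Bisection Search}
\label{sub:ext}

In \cite[Algorithm 1]{CL}, the maximizer $S^*$ is sought by bisection, on
the grounds that $\U$ is concave. Concavity can fail, as shown in Appendix
\ref{app:ext}, so the search may return a different value. Neither this nor
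a slower update affects the results.

\begin{thm}[Slow updates and bisection]\label{thm:ext}
Under the same assumptions, Theorems \ref{thm:main} and \ref{thm:sharp} hold
for every fixed $T\ge1$, whether $S^*$ is a maximizer of $\U$ or the output
of the bisection search.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:ext}.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

We proved the decay rate bound of Chen and Lau from one arrival inequality,
one service inequality and a standard drift argument. The result holds for
Poisson arrivals of fixed total rate, i.i.d.\ Rayleigh fading and
sufficiently many users. In this regime, the decay rate of the longest queue
is within $o(1)$ of that of a user who has the BS to itself. The argument
does not give useful bounds for moderate $K$ at loads near capacity.

\appendices

\section{Proof of Lemma \ref{lem:arr}}\label{app:arr}

Put $x=\theta u_k\in[0,\theta]$. If $x\le3$, convexity gives
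$e^x-1\le\frac{e^3-1}{3}x\le7x$. If $x>3$, then $e^x\le u_k^3e^\theta$,
because $e^x/x^3$ increases on $[3,\infty)$. Since $u_k\le1$, in both cases
\[
e^{\theta u_k}-1\le7\theta u_k+u_k^3(e^\theta-1).
\]
The arrivals are independent and Poisson, so
$\log\E e^{\theta\bu\cdot\bA}=\lambda\sum_k(e^{\theta u_k}-1)$. The lemma
follows from $\lambda\sum_ku_k=\ltot\bar u$ and
$\sum_ku_k^3\le u_1\sum_ku_k^2=u_1$.

\section{Proof of Lemma \ref{lem:ser}}\label{app:ser}

For every $m\le S^*$, Stage II gives
\[
\bu\cdot\bD=\frac1L\sum_{i=1}^M\max_{k\le S^*}u_k\log(1+\gamma_k^i)
\ge u_mY_m,
\]
and therefore
\begin{equation}\label{eq:key}
\Psi\ge\psi_m(\theta u_m),\qquad 1\le m\le S^*.
\end{equation}
Taking $m=1$ and using \eqref{eq:jensen}, we get
$\Psi\ge\psi_1(\theta)u_1$.

For the other bound, use \eqref{eq:lim} to fix an integer $m\ge2$ with
$\psi_1(m)\ge G$ and $\psi_m(1/2)\ge G$. Choose $K_0$ such that
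\begin{equation}\label{eq:K0}
K_0\ge2m^2,\qquad R(K_0)\ge m\,(R(m)+1).
\end{equation}
By \eqref{eq:u} we have $\theta\bar u\le1$, so \eqref{eq:jensen} applies
with $s=\theta\bar u$.

\emph{Case 1: $u_1\ge m\bar u$.} The longest queue suffices. By
\eqref{eq:key},
\[
\Psi\ge\psi_1(\theta\bar u\,m)\ge\theta\bar u\,\psi_1(m)\ge G\theta\bar u.
\]

\emph{Case 2: $u_1<m\bar u$.} Here $\bar q_K>q_1/m$. Since $VK\le q_1$,
Stage I gives
\[
R(S^*)q_1\ge\U(S^*)\ge\U(K)>\Big(\frac{R(K)}m-1\Big)q_1\ge R(m)q_1.
\]
Hence $S^*\ge m$. Moreover,
$K\bar u\le mu_1+Ku_m\le m^2\bar u+Ku_m$, so $u_m\ge\bar u/2$. By
\eqref{eq:key},
\[
\Psi\ge\psi_m(\theta\bar u/2)\ge\theta\bar u\,\psi_m(1/2)\ge G\theta\bar u.
\]

\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}

Let $\bQ'=[\bq-\bD]^++\bA$, $\ell=\|\bq\|$ and $\xi=\|\bA\|+Y_K$. We have
$\mathbf{0}\le[\bq-\bD]^+\le\bq$ and $\|\bD\|\le\sum_kD_k\le Y_K$. Thus
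\begin{align}
\|\bQ'\|^2&\le\|\bq-\bD\|^2+2\bq\cdot\bA+\|\bA\|^2\nonumber\\
&\le\ell^2+2\bq\cdot(\bA-\bD)+\xi^2.\label{eq:square}
\end{align}
The increment $\Delta=\|\bQ'\|-\ell$ satisfies
$2\ell\Delta\le\|\bQ'\|^2-\ell^2$. By \eqref{eq:square} and the triangle
inequality, respectively,
\[
\Delta\le\bu\cdot(\bA-\bD)+\frac{\xi^2}{2\ell},\qquad \Delta\le\|\bA\|.
\]
With $z=e^{-\theta\xi^2/(2\ell)}\le1$, these give
\[
e^{\theta\Delta}=ze^{\theta\Delta}+(1-z)e^{\theta\Delta}
\le e^{\theta\bu\cdot(\bA-\bD)}+(1-z)e^{\theta\|\bA\|}.
\]
The law of $(\|\bA\|,\xi)$ does not depend on $\bq$, and
$\E e^{\theta\|\bA\|}<\infty$. So the mean of the last term depends on $\bq$
only through $\ell$, and it tends to $0$ as $\ell\to\infty$ by dominated
convergence. Hence there are $\alpha<1$ and $\ell_0>0$ such that
$\E e^{\theta\Delta}\le\alpha$ whenever $\ell\ge\ell_0$.

For $0\le\ell<\ell_0$ we have
$\E e^{\theta\|\bQ'\|}\le b_0\triangleq e^{\theta\ell_0}\E e^{\theta\|\bA\|}$.
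Thus $\E e^{\theta\|\bQ'\|}\le\alpha e^{\theta\|\bq\|}+b_0$ for every $\bq$.
Iterating from a deterministic initial state,
\[
\E e^{\theta\|\bQ(t)\|}\le\alpha^te^{\theta\|\bQ(0)\|}+\frac{b_0}{1-\alpha}.
\]
Since $\max_kQ_k\le\|\bQ\|$, Markov's inequality proves the lemma with
$b=b_0/(1-\alpha)$. For a random initial state, apply the reverse Fatou
lemma to the overflow probabilities conditioned on $\bQ(0)$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

(a) Take $K_0$ from Lemma \ref{lem:ser} with $G=7\ltot/\delta$, and let
$q_1\ge VK$. Lemmas \ref{lem:arr} and \ref{lem:ser} and \eqref{eq:crit} give
\[
\log\E e^{\theta\bu\cdot\bA}\le\delta\Psi+(1-2\delta)\Psi.
\]
By independence, Lemma \ref{lem:ser} and \eqref{eq:u},
\[
\log\E e^{\theta\bu\cdot(\bA-\bD)}\le-\delta\Psi
\le-\delta\psi_1(\theta)/\sqrt K<0.
\]
Lemma \ref{lem:drift} now gives $\underline I\ge\theta$.

(b) Fix any real $c$, and take $\theta=\log K+c$ and $\delta=1/4$. The left
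side of \eqref{eq:crit} is at most $\ltot e^c$, while the right side tends
to infinity by \eqref{eq:lim}. Hence $\underline I\ge\log K+c$ for all large
$K$.

Finally, $\log(Pw)\le Pe^w$, so the integrand of $C$ is at most $\log(NP)$.
By \eqref{eq:LB}, for every $\epsilon$,
\[
\ILB\le\log K+\log\frac{M}{\ltot L}+|\log r_0|+|\log(NP)|.
\]
The right side is $\log K$ plus a constant, which completes the proof.

\section{Proofs of Lemma \ref{lem:conv} and Theorem \ref{thm:sharp}}
\label{app:conv}

For the lemma we use Cram\'er's change of measure (see \cite{DZ}). The LMF
$\Lambda$ of $A_1-Z$ is finite and strictly convex on $[0,\infty)$, and
$\Lambda(0)=0\le\Lambda(\theta)$. Hence $v=\Lambda'(\theta)>0$. Fix
$\delta>0$, let $\tau=\lceil(1+\delta)B/v\rceil$, and let $\Sigma$ be a sum
of $\tau$ independent copies of $A_1-Z$. Since
$Q_1(t+1)\ge Q_1(t)+A_1(t)-Z(t)$ and $Q_1\ge0$, we have
$p(B)\ge\Pr(\Sigma>B)$.

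Under the measure $\widetilde{\Pr}$ with density
$e^{\theta\Sigma-\tau\Lambda(\theta)}$, the summands are i.i.d.\ with mean
$v$. As $\Lambda(\theta)\ge0$,
\[
p(B)\ge e^{-\theta(1+2\delta)B}\,
\widetilde{\Pr}\big(B<\Sigma<(1+2\delta)B\big).
\]
The last probability tends to $1$ by the law of large numbers. Letting
$B\to\infty$ and then $\delta\to0$ proves the lemma.

For the theorem, let $X=\sum_{n,i}|H_1^{(n)}\phi_i|^2$, so that
$\E e^{-sX}=(1+s)^{-MN}$. The SINRs of user $1$ sum to at most $PX$, and the
largest is at least $X/(MN(X+1/P))$. Hence
$c_1\min\{X,1\}\le Y_1\le PX/L$ for a constant $c_1>0$, and
\begin{equation}\label{eq:laplace}
\Big(1+\frac{\theta P}{L}\Big)^{-MN}\le\E e^{-\theta Y_1}
\le(1+c_1\theta)^{-MN}+e^{-c_1\theta}.
\end{equation}
Thus $\psi_1(\theta)\sim MN\log\theta$ as $\theta\to\infty$. For $h>0$, put
$\theta_\pm=\log(MNK\log\log K/\ltot)\pm h$. Then
\[
\lambda(e^{\theta_\pm}-1)/\psi_1(\theta_\pm)\to e^{\pm h}
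\qquad\text{as }K\to\infty.
\]
For large $K$, Theorem \ref{thm:main}(a) with $1-2\delta>e^{-h}$ gives
$\underline I\ge\theta_-$, and Lemma \ref{lem:conv} with $Z=Y_1$ gives
$\overline I\le\theta_+$. Since $h$ is arbitrary, the theorem follows.

\section{Proof of Theorem \ref{thm:ext}}\label{app:ext}

\emph{Slow updates.} Only Lemma \ref{lem:drift} has to be extended. Let an
update occur at time $0$ in state $\bq$. For $0\le t<T$, let
$\widetilde{\bD}(t)$ be the service that Stage II would offer in slot $t$ if
the queue vector were still $\bq$. The pairs $(\bA(t),\widetilde{\bD}(t))$
are i.i.d.\ copies of $(\bA,\bD)$. The feedback set is the same for $\bD(t)$
and $\widetilde{\bD}(t)$, so
$\bQ(t)\cdot\bD(t)\ge\bQ(t)\cdot\widetilde{\bD}(t)$.

Put $\xi_t=\|\bA(t)\|+Y_K(t)$. Then $\|\bQ(t)-\bq\|\le\sum_{s<t}\xi_s$ and
$\|\bA(t)-\widetilde{\bD}(t)\|\le\xi_t$. Summing \eqref{eq:square} over the
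$T$ slots gives
\[
\|\bQ(T)\|^2\le\ell^2+2\bq\cdot\sum_{t<T}\big(\bA(t)-\widetilde{\bD}(t)\big)
+\Big(\sum_{t<T}\xi_t\Big)^2.
\]
The rest of Appendix \ref{app:drift} now applies at the update times, with
$\beta^T$, $\sum_t\xi_t$ and $\sum_t\|\bA(t)\|$ in place of $\beta$, $\xi$
and $\|\bA\|$. Between updates, $\E e^{\theta\|\bQ\|}$ grows by a factor of
at most $(\E e^{\theta\|\bA\|})^T$.

\emph{Bisection.} To see that $\U$ need not be concave, take
$\bq=B(1,c,\dots,c)$. By \eqref{eq:R}, $R(2)<2R(1)$. Choosing $c>0$ small,
then $K$ large, then $B$ large gives $\U(2)<\U(1)<\U(K)$.

The search keeps an interval, initially $[1,K]$. It tests whether
$\U(s)\ge\U(s-1)$, first at $s=\lfloor K/2\rfloor$ and then at the midpoint
rounded down. A success moves the left end to $s$, and a failure moves the
right end to $s$. Once the length is at most $1$, it returns an integer of
the interval.

The choice of $S^*$ was used only in Case 2 of Appendix \ref{app:ser}, to
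show that $q_1<m\bar q_K$ implies $S^*\ge m$. We prove this implication for
the search when
\begin{equation}\label{eq:bis}
R(K)\ge e^{10m}R(2m),\qquad q_1\ge3VK/R(1).
\end{equation}
These conditions change only $K_0$ and the bounded set in Lemma
\ref{lem:drift}.

Suppose that $S^*<m$. Then every test at a point $s\ge m$ failed. Let
$s_1>\dots>s_J$ be these points, and let $s_0=K$. They satisfy
$s_{j+1}=\lceil s_j/2\rceil$ for $1\le j<J$, and $s_J<2m$. Fix $1\le j\le J$
and write $s=s_j$, $s'=s_{j-1}$, so that $s\ge2$ and $|s'-2s|\le1$. Since
$\bar q_{s-1}-\bar q_s=(\bar q_s-q_s)/(s-1)$, failure at $s$ means
\[
\big(R(s)-R(s-1)\big)\bar q_s<V+R(s-1)\frac{\bar q_s-q_s}{s-1}.
\]
The function $R$ is concave by \eqref{eq:R}, so
$R(s')-R(s)\le3(s-1)(R(s)-R(s-1))$. The queues are ordered, so
$\bar q_s-\bar q_{s'}\ge(1-s/s')(\bar q_s-q_s)\ge(\bar q_s-q_s)/3$.
Combining these with $\log x\le x-1$, $\bar q_K\le\bar q_s$ and
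$s-1\le s'-s$ gives
\[
\bar q_K\log\frac{R(s')}{R(s)}\le
\frac{3V(s'-s)}{R(1)}+9(\bar q_s-\bar q_{s'}).
\]
All three terms telescope when summed over $j$. By \eqref{eq:bis},
\[
10m\,\bar q_K\le\bar q_K\log\frac{R(K)}{R(2m)}
\le\frac{3VK}{R(1)}+9q_1\le10q_1.
\]
Hence $q_1\ge m\bar q_K$, which proves the implication.

\begin{thebibliography}{99}

\bibitem{SH} M.~Sharif and B.~Hassibi, ``On the capacity of MIMO broadcast
channels with partial side information,'' \emph{IEEE Trans. Inf. Theory},
vol.~51, no.~2, 2005.

\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of
constrained queueing systems and scheduling policies for maximum throughput
in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37,
no.~12, 1992.

\bibitem{YSED} L.~Ying, R.~Srikant, A.~Eryilmaz, and G.~E. Dullerud, ``A
large deviations analysis of scheduling in wireless networks,'' \emph{IEEE
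Trans. Inf. Theory}, vol.~52, no.~11, 2006.

\bibitem{CL} J.~Chen and V.~K.~N. Lau, ``Large deviation delay analysis of
queue-aware multi-user MIMO systems with two-timescale mobile-driven
feedback,'' arXiv:1211.0779, 2012.

\bibitem{VL10} V.~J. Venkataramanan and X.~Lin, ``On wireless scheduling
algorithms for minimizing the queue-overflow probability,'' \emph{IEEE/ACM
Trans. Netw.}, vol.~18, no.~3, 2010.

\bibitem{VL13} V.~J. Venkataramanan and X.~Lin, ``On the queue-overflow
probability of wireless systems: A new approach combining large deviations
with Lyapunov functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~10,
2013.

\bibitem{GCS} A.~Gopalan, C.~Caramanis, and S.~Shakkottai, ``Wireless
scheduling with partial channel state information: Large deviations and
optimality,'' arXiv:1405.6307, 2014.

\bibitem{Hajek} B.~Hajek, ``Hitting-time and occupation-time bounds implied
by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14,
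no.~3, 1982.

\bibitem{ES} A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state
queue length bounds implied by drift conditions,'' arXiv:1104.0327, 2011.

\bibitem{JHM} P.~R. Jhunjhunwala, D.~Hurtado-Lange, and S.~T. Maguluri,
``Exponential tail bounds on queues: A confluence of non-asymptotic heavy
traffic and large deviations,'' arXiv:2306.10187, 2023.

\bibitem{STZ} D.~Shah, J.~N. Tsitsiklis, and Y.~Zhong, ``Qualitative
properties of $\alpha$-weighted scheduling policies,'' arXiv:1003.5979,
2010.

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and
Applications}, 2nd~ed. Springer, 1998.

\end{thebibliography}

\end{document}
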